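# A Sharp Stability Threshold for Anytime Control over Slow Band-Limited Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the fade margin needed to stabilize a nonlinear plant by anytime control over two correlated Rayleigh or Rician links with a band-limited Doppler spectrum, without a Markov approximation. Stability means summability of the expected Lyapunov function, which grows by at most a factor $\alpha$ per open-loop step. We assume fixed transmit powers, links that carry nothing below a sensitivity level, a regular and uniformly positive definite spectral density on the Doppler band, a processor with some chance of being available in every slot, and a loop that is stable while both links are strong. Let $\beta$ be the normalized Doppler bandwidth and $M$ the number of diversity branches. As $M\beta\to0$, the dual-buffer anytime algorithm is stable at the margin $(1+o(1))\,\mathsf c\,e^{-H}\alpha^{1/(M\beta)}$. Here $H$ is an explicit function of the Doppler spectrum and the line of sight, and $\mathsf c\in(1/5,1]$ is universal. If the plant attains the growth rate $\alpha$, no scheme is stable below $1-o(1)$ times this margin. The threshold is thus asymptotically independent of the buffer lengths, the processor statistics, the closed-loop contraction rate and the correlation between the links.

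**Index Terms.** Control over communications, anytime control, stability of nonlinear systems, Doppler spectrum, small-ball probabilities.

## I. Introduction

An anytime controller uses spare processor time to compute future inputs, and stores them for the slots in which computation or communication fails. Sufficient stability conditions for nonlinear plants were obtained for random processor availability in [2], [3], and for a lossy sensor link in [4]. Actuator buffers under Markovian losses were analyzed in [5]. Liu, Quevedo, Li and Vucetic [1] combined these features in a wireless networked control system (WNCS) with two buffers and two correlated links, whose states form a finite Markov chain. For linear state estimation, necessary and sufficient conditions are known over Markov and semi-Markov channels [6], [7].

A finite-state chain is a substitute for a physical model, in which the channel gain is a Gaussian process band-limited by the maximum Doppler shift [8], [9]. Limitations of first-order chains are documented in [10]. It is also known that the Doppler spectrum governs time diversity [11], effective capacity [12] and noncoherent capacity [13].

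The probability of one long fade is a Gaussian small-ball probability. Feldheim, Feldheim and Mukherjee [14] proved positivity and continuity results for its exponential rate. Aurzada and Lifshits [15] found a two-term expansion of such a rate, for sums of stationary sequences, under Kolmogorov's regularity condition. Oversampled band-limited processes violate that condition.

*Motivation.* The stated aim of [1] is to establish stability over practical, correlated wireless channels. To our knowledge, no stability condition for anytime control is available under the physical model itself. There are two obstacles. The past of a band-limited process determines its future, so there are no regeneration cycles. Moreover, a delivered command contracts a nonlinear plant but does not reset it. Every pattern of fades therefore contributes to the cost, including patterns that alternate between the links.

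*Novelty and contributions.* We show that, under Assumptions 1–4 below and in the slow-fading limit $M\beta\to0$, the critical fade margin of link $i$ is

$$
s_i^*=\mathsf c\,\alpha^{1/(M\beta)}\exp\left\{-\int_{-1/2}^{1/2}\log S_i(\nu)\,d\nu-\frac{K_i}{S_i(\nu_i)}\right\}. \tag{1}
$$

Here $S_i$ is the normalized Doppler spectrum, $K_i$ is the Rice factor, and $\nu_i$ is the Doppler shift of the line of sight.

- The algorithm of [1] is stable when both margins exceed (1) by any fixed number of decibels.
- For plants that attain the growth rate $\alpha$, no scheme is stable when either margin is a fixed number of decibels below (1). This includes schemes with unlimited buffers, unlimited computation and advance knowledge of the fading.

We also give explicit bounds for finite $\beta$, compare them with fitted Markov models, and treat process noise. We bound the constant $\mathsf c$ but do not obtain it in closed form.

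Section II describes the system. Section III derives the threshold, Section IV treats process noise, and Section V concludes.

*Notation:* $\mathsf E$ and $\mathsf P$ denote expectation and probability, and logarithms are natural. We write $\chi(x)=e^{2\pi\mathrm jx}$ and $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. For vectors and matrices, $(\cdot)^*$ is the conjugate transpose, $\succeq$ is the semidefinite order, $\|\cdot\|_*$ is the trace norm, and $\lambda_{\max}$ is the spectral radius. Gaussian vectors and processes are zero-mean and circularly symmetric. Integrals without limits are over $\nu\in[-1/2,1/2]$.

## II. Anytime Control in a WNCS with Band-Limited Fading

The plant is

$$
\mathbf x(t+1)=f(\mathbf x(t),\mathbf u(t)),\qquad \mathbf x(t)\in\mathbb R^{l_s}.
$$

We use the standing assumption of [1]–[3].

**Assumption 1.** There are a function $V$, a control law $\kappa$, functions $\psi_1,\psi_2\in\mathcal K_\infty$ and constants $0<\rho<1<\alpha$ such that, for all $\mathbf x$,

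$$
\psi_1(|\mathbf x|)\le V(\mathbf x)\le\psi_2(|\mathbf x|),\qquad
V(f(\mathbf x,\kappa(\mathbf x)))\le\rho V(\mathbf x),\qquad
V(f(\mathbf x,\mathbf 0))\le\alpha V(\mathbf x).
$$

**Definition 1.** The loop is *stable* if $\sum_t\mathsf E[V(\mathbf x(t))]<\infty$ for every initial state that is independent of the channels and the processor and has $\mathsf E[V(\mathbf x(0))]<\infty$.

This is the property established by the proofs in [1], [3]. It implies their weaker definition, in which $V$ is replaced by some $\mathcal K_\infty$ function of $|\mathbf x|$. Our converse results concern Definition 1, and they require that $\alpha$ is not an overestimate.

**Definition 2.** The rate $\alpha$ is *attained* if there are two initial states and a constant $c>0$ such that, under every common input sequence, the two trajectories satisfy $V(\mathbf x'(n))+V(\mathbf x''(n))\ge c\alpha^n$ for all $n$.

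For example, let $f=\mathbf A\mathbf x+f_1(\mathbf x,\mathbf u)+f_2(\mathbf u)$ with $f_1$ bounded, and let $V$ be the $r$th power of a norm. Then $\alpha=\lambda_{\max}(\mathbf A)^r$ is attained, as one sees by projecting the difference of two distant states on a dominant left eigenvector. In particular, every pair $(\alpha,\rho)$ is realized by a scalar plant that attains $\alpha$.

### A. Dual Band-Limited Fading Channels

Link 1 runs from the sensor to the controller, and link 2 from the controller to the actuator. Let $f_D$ be the maximum Doppler shift, $T_s$ the sampling period, and $\beta=2f_DT_s$. We measure continuous time $v$ in units of $1/(2f_D)$, so slot $t$ occurs at $v=\beta t$.

The gain of link $i$ is

$$
g_i(v)=\sqrt{K_i}\,\chi(\nu_iv+\vartheta_i)+h_i(v),\qquad K_i\ge0,\quad|\nu_i|<1/2.
$$

The phases $\vartheta_i$ are uniform on $[0,1)$ and independent of each other and of $\mathbf h=(h_1,h_2)^\top$. The process $\mathbf h$ is stationary and Gaussian, with

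$$
\mathsf E[\mathbf h(v)\mathbf h(0)^*]=\int\chi(\nu v)\mathbf S(\nu)\,d\nu .
$$

The diagonal entries $S_1,S_2$ of $\mathbf S$ integrate to one. Rayleigh fading is the case $K_i=0$.

**Assumption 2.** On $(-1/2,1/2)$, the matrix $\mathbf S(\nu)$ is continuous, $(1-4\nu^2)\mathbf S(\nu)$ is bounded, and $\mathbf S(\nu)\succeq\sigma\mathbf I$ for some $\sigma>0$.

This covers Clarke's spectrum $2/(\pi\sqrt{1-4\nu^2})$ multiplied by any nonsingular correlation matrix.

Each receiver selects the best of $M\ge1$ branches, which are independent copies $(g_1^{(m)},g_2^{(m)})$ of $(g_1,g_2)$. The received power, divided by the receiver sensitivity, is

$$
Y_i(t)=s_i\max_{1\le m\le M}|g_i^{(m)}(\beta t)|^2 .
$$

We call $s_i$ the *fade margin*. It refers to the scattered power of one branch.

As in [1], a sensor packet is lost with probability $p(Y_1(t))$. A control packet holds up to $B(Y_2(t))$ commands and is lost with probability $\bar p<1$. Given the fading, all losses are independent.

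**Assumption 3.** For $y\le1$, we have $p(y)=1$ and $B(y)=0$. For $y>1$, we have $B(y)\ge1$, and $\sup_{y>1}p(y)<1$. Both functions are constant on $(\tau,\infty)$ for some $\tau\ge1$.

### B. The Dual-Buffer Algorithm

The processor can compute $N(t)\le\bar N$ commands in slot $t$. The process $\{N(t)\}_{t\ge-1}$ is a time-homogeneous Markov chain, independent of the links. The controller and the actuator have buffers of lengths $\Lambda_c\ge\bar N$ and $\Lambda_a\ge1$, both initially empty. The algorithm of [1] works as follows.

1. If a measurement arrives and $N(t)\ge1$, the controller clears its buffer and computes $N(t)$ commands by iterating $\kappa$ and $f$ from $\mathbf x(t)$. It sends as many as the packet and the actuator buffer can hold. On success, these replace the actuator's commands and the controller keeps the rest. On failure, the new sequence is discarded.
2. Otherwise, the controller sends commands that it has kept, and the actuator appends those it receives. Kept commands are discarded once the actuator has missed a slot.
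3. The actuator applies and removes its first command. If it has none, it applies $\mathbf 0$.

Put $a(t)=\rho$ if a command is applied in slot $t$, and $a(t)=\alpha$ otherwise. An applied command equals $\kappa(\mathbf x(t))$, so

$$
V(\mathbf x(t+1))\le a(t)V(\mathbf x(t)). \tag{2}
$$

**Assumption 4.** For every processor state $j$, $\mathsf P[N(t+1)\ge1\mid N(t)=j]>0$. Furthermore, there are $b\in\mathbb N$ and $\rho_0<1$ such that, when both $Y_i$ are held above $\tau$,

$$
\mathsf E\Big[\prod_{t=0}^{b-1}a(t)\Big]\le\rho_0^{\,b}
$$

from every state of the buffers and the processor.

The second condition says that the loop is stable in the absence of fading. It is a finite Markov chain condition of the kind studied in [1], [3].

For the converse, a *scheme* is any causal, possibly randomized, set of rules for the three nodes. It may use unlimited memory and computation, acknowledgments, and the entire fading path. The only restrictions are that information about the state must pass through link 1 and then link 2, and that link $i$ conveys nothing when $Y_i(t)\le1$.

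## III. Stability over Band-Limited Fading

Call slot $t$ *dead* if $\min_iY_i(t)\le1$. Call it *clear* if $\min_iY_i(t')>\tau$ whenever $|t'-t|<b$. All other slots are *weak*. Define

$$
q=\Big(1-\sup_{y>1}p(y)\Big)(1-\bar p)\min_j\mathsf P[N(t+1)\ge1\mid N(t)=j]>0,
$$

and $\alpha_0=\max\{1,\alpha-q(\alpha-\rho)\}<\alpha$. Let $\omega(t)$ equal $\alpha$, $\alpha_0$ and $\rho_0$ in dead, weak and clear slots, respectively. This stationary process depends only on the fading. Put

$$
\Xi(n)=\prod_{t=0}^{n-1}\omega(t).
$$

**Lemma 1.** For all $t_0,n\ge0$,

$$
\mathsf E\Big[\prod_{t=t_0}^{t_0+n-1}a(t)\Big]\le(\alpha/\rho_0)^b\,\mathsf E[\Xi(n)]. \tag{3}
$$

Hence the algorithm is stable if $\mathsf E[\Xi(n)]$ decays exponentially. Moreover, for every real $\ell\ge1$,

$$
\mathsf E[\Xi(n)]\le\alpha^\ell\sup_{0\le y<\ell}\mathsf E\Big[\prod_{0\le k<\lfloor n/\ell\rfloor}\omega(\lfloor y+k\ell\rfloor)^\ell\Big]. \tag{4}
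$$

*Proof.* Condition on the whole fading path, and cut the interval into blocks of $b$ slots. If a block contains a clear slot, both links exceed $\tau$ throughout it. Given the past, the expected product of the $a(t)$ over that block is then at most $\rho_0^b$, which is at most the product of the $\omega(t)$.

In any other block, each slot is dead or weak. In a weak slot, a command is applied with conditional probability at least $q$. So the conditional mean of each $a(t)$ is at most $\omega(t)$. An incomplete final block costs at most $(\alpha/\rho_0)^b$. This proves (3), and stability follows from (2).

For (4), observe that

$$
\log\Xi(n)=\int_0^n\log\omega(\lfloor y\rfloor)\,dy\le\ell\log\alpha+\frac1\ell\int_0^\ell\ \sum_{k<\lfloor n/\ell\rfloor}\ell\log\omega(\lfloor y+k\ell\rfloor)\,dy,
$$

and apply Jensen's inequality to the average over $y$. ∎

### A. Properties of the Fading Process

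Let $\mathbf X$ be a Gaussian vector, and let $\mathcal C,\mathcal C'$ be closed symmetric convex sets. We use two known inequalities:

- Anderson's inequality [16]: $\mathsf P[\mathbf X+\mathbf m\in\mathcal C]\le\mathsf P[\mathbf X\in\mathcal C]$ for every $\mathbf m$.
- Royen's correlation inequality [17]: $\mathsf P[\mathbf X\in\mathcal C\cap\mathcal C']\ge\mathsf P[\mathbf X\in\mathcal C]\,\mathsf P[\mathbf X\in\mathcal C']$.

If $\mathbf X\in\mathbb C^n$ has covariance $\boldsymbol\Sigma$, write

$$
\phi(\boldsymbol\Sigma)=-\log\mathsf P[\|\mathbf X\|_\infty\le1].
$$

By Anderson's inequality, $\phi$ is nondecreasing in the semidefinite order. Part (ii) below adapts the continuity argument of [14]. Part (iv) is a form of the shifted-ball bound of [18].

**Lemma 2.** Let $\boldsymbol\Sigma,\boldsymbol\Sigma'$ be $n\times n$ covariance matrices.

(i) For $\theta>0$,

$$
0\le\log\det(\mathbf I+\theta\boldsymbol\Sigma)+\phi\big(\boldsymbol\Sigma(\mathbf I+\theta\boldsymbol\Sigma)^{-1}\big)-\phi(\boldsymbol\Sigma)\le\theta n .
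$$

(ii) For $\eta>0$, $\ |\phi(\boldsymbol\Sigma)-\phi(\boldsymbol\Sigma')|\le2\eta n+\eta^{-2}\|\boldsymbol\Sigma-\boldsymbol\Sigma'\|_*$.

(iii) If $r$ eigenvalues of $\boldsymbol\Sigma$ are at least $\mu>0$, then for $s\ge s_0>0$,

$$
\phi(s\boldsymbol\Sigma)\ge\phi(s_0\boldsymbol\Sigma)+r\log(s/s_0)-2n/\sqrt{\mu s_0}.
$$

(iv) For all $\mathbf m,\mathbf a\in\mathbb C^n$,

$$
-\log\mathsf P[\|\mathbf X+\mathbf m\|_\infty\le1]\ge\phi(\boldsymbol\Sigma)+2\operatorname{Re}\mathbf a^*\mathbf m-\mathbf a^*\boldsymbol\Sigma\mathbf a-2\|\mathbf a\|_1 .
$$

*Proof.* (i) Weight the law of $\mathbf X$ by $e^{-\theta|\mathbf X|^2}$. The resulting measure has mass $1/\det(\mathbf I+\theta\boldsymbol\Sigma)$. After normalization it is Gaussian with covariance $\boldsymbol\Sigma(\mathbf I+\theta\boldsymbol\Sigma)^{-1}$. On $\{\|\mathbf X\|_\infty\le1\}$, the weight lies in $[e^{-\theta n},1]$.

(ii) Let $\mathbf D$ be the positive part of $\boldsymbol\Sigma'-\boldsymbol\Sigma$, and let $\mathbf X'$ be independent of $\mathbf X$ with covariance $\mathbf D$. The correlation inequality and the bound $1-e^{-x}\ge e^{-1/x}$ give

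$$
\mathsf P[\|\mathbf X'\|_\infty\le\eta]\ge e^{-\operatorname{tr}\mathbf D/\eta^2}.
$$

Dilating a set by $1+\eta$ multiplies its Gaussian measure by at most $(1+\eta)^{2n}$, because the density decreases along rays. Hence

$$
\phi(\boldsymbol\Sigma')\le\phi(\boldsymbol\Sigma+\mathbf D)\le2\eta n+\phi(\boldsymbol\Sigma)+\operatorname{tr}\mathbf D/\eta^2 .
$$

Now exchange the two matrices.

(iii) Apply (i) to $s\boldsymbol\Sigma$ and to $s_0\boldsymbol\Sigma$. Since $s\boldsymbol\Sigma(\mathbf I+\theta s\boldsymbol\Sigma)^{-1}$ increases with $s$,

$$
\phi(s\boldsymbol\Sigma)-\phi(s_0\boldsymbol\Sigma)\ge\sum_\lambda\log\frac{1+\theta s\lambda}{1+\theta s_0\lambda}-\theta n\ge r\log\frac s{s_0}-\frac r{\theta s_0\mu}-\theta n,
$$

where $\lambda$ runs over the eigenvalues. Take $\theta=(\mu s_0)^{-1/2}$.

(iv) On the event in question, $2\|\mathbf a\|_1-2\operatorname{Re}\mathbf a^*(\mathbf X+\mathbf m)\ge0$. Multiply its indicator by the exponential of this quantity. The weight $e^{-2\operatorname{Re}\mathbf a^*\mathbf X}$ has mean $e^{\mathbf a^*\boldsymbol\Sigma\mathbf a}$ and translates the law of $\mathbf X$. Anderson's inequality removes the total translation. ∎

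Samples taken about one time unit apart have a well-conditioned covariance, whichever links they come from.

**Lemma 3.** For $k$ in a finite set of integers, let $i_k\in\{1,2\}$ and $|v_k-k-y|\le L<1/4$, where $y$ is fixed. Then the covariance matrix of the variables $h_{i_k}(v_k)$ is at least $\sigma(1-\sin2\pi L)\mathbf I$.

*Proof.* By Assumption 2,

$$
\mathsf E\Big|\sum_kc_kh_{i_k}(v_k)\Big|^2\ge\sigma\sum_{i=1}^2\int\Big|\sum_{k:\,i_k=i}c_k\chi(\nu v_k)\Big|^2d\nu .
$$

The quantitative form of Kadec's $1/4$ theorem [19, Ch. 1] states that each integral is at least $(\cos\pi L-\sin\pi L)^2$ times the sum of the corresponding $|c_k|^2$. ∎

Let $z$ be a scalar stationary Gaussian process with an integrable spectral density $S$ on $[-1/2,1/2]$, not necessarily normalized. For $0<\delta\le1$, let $\mathbf T_n$ be the covariance of $(z(k\delta))_{0\le k<n}$. Define the *fade exponents*

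$$
\Phi[S]=-\lim_{T\to\infty}\frac1T\log\mathsf P\Big[\sup_{[0,T]}|z|\le1\Big],\qquad
\Phi_\delta[S]=\lim_{n\to\infty}\frac{\phi(\mathbf T_n)}{n\delta}=\inf_n\frac{\phi(\mathbf T_n)}{n\delta}. \tag{5}
$$

The limits exist by the correlation inequality and subadditivity, and both are nondecreasing in $S$. We identify a number $\gamma$ with the flat density of height $\gamma$. The constant in (1) is

$$
\mathsf c=\sup_{\gamma>0}\gamma\,e^{-\Phi[\gamma]} .
$$

**Lemma 4.** We have $1/5<\mathsf c\le1$, and the following hold.

(a) $\Phi[\lambda S]\le\Phi_\delta[S]\le\Phi[S]$ whenever $0<\lambda<1-\delta$.

(b) $\Phi[sS_i]\le\log(5s+2)$ for all $s>0$.

(c) $\Phi[sS_i]=\log(s/\mathsf c)+\int\log S_i+o(1)$ as $s\to\infty$.

*Proof.* See Appendix A. ∎

From now on, write

$$
J_i=\frac{K_i}{S_i(\nu_i)},\qquad H_i=\int\log S_i+J_i,
$$

so that $s_i^*=\mathsf c\,e^{-H_i}\alpha^{1/(M\beta)}$.

### B. Analysis of the Stability Threshold

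**Lemma 5.** Suppose that $\alpha$ is attained. If $\log\alpha>M\beta(\Phi[s'S_i]+J_i)$ for some $i$ and some $s'>s_i$, then no scheme is stable.

*Proof.* Let $P_n$ be the probability that $Y_i(t)\le1$ for all $0\le t<n$, and put $T=n\beta$. Take a closed interval $\mathcal I\subset(-1/2,1/2)$ centered at $\nu_i$. Choose a Schwartz function $\varphi$ whose Fourier transform is supported in $\mathcal I-\nu_i$ and satisfies $|\hat\varphi|\le\hat\varphi(0)=1$. Condition on the phase, and define

$$
m(v)=\sqrt{K_i}\,\chi(\nu_iv+\vartheta_i)\,(\varphi*\mathbf 1_{[-L,T+L]})(v).
$$

For a large $L$ independent of $T$, the function $m$ is within $s_i^{-1/2}-s'^{-1/2}$ of the line-of-sight term on $[0,T]$. By Parseval's identity,

$$
\int|\hat m|^2/S_i\le K_i(T+2L)/\min_{\mathcal I}S_i .
$$

For a symmetric set $\mathcal C$, the Cameron–Martin formula [20] gives

$$
\mathsf P[h_i+m\in\mathcal C]\ge e^{-\int|\hat m|^2/S_i}\,\mathsf P[h_i\in\mathcal C].
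$$

Use this with $\mathcal C=\{z:\sup_{[0,T]}|z|\le s'^{-1/2}\}$ on each branch. Letting $n\to\infty$ and then shrinking $\mathcal I$, we obtain

$$
\liminf_n\frac1n\log P_n\ge-M\beta(\Phi[s'S_i]+J_i).
$$

Let $\mathbf x(0)$ be uniform on the two states of Definition 2. If link $i$ conveys nothing in the first $n$ slots, the first $n$ inputs are independent of $\mathbf x(0)$. Therefore $\mathsf E[V(\mathbf x(n))]\ge\frac c2\alpha^nP_n\to\infty$. ∎

Our first result gives explicit bounds on the required margin.

**Theorem 1.** Suppose that Assumptions 1–4 hold.

(a) If $b\beta<1/4$, the dual-buffer algorithm is stable when

$$
\min_is_i>\frac{\tau}{\sigma(1-\sin2\pi b\beta)}\left(\frac{(4b-2)\,\alpha^{1/\beta}}{1-\rho_0^{1/\beta}}\right)^{1/M}.
$$

(b) If $\alpha$ is attained and $(5s_i+2)e^{J_i}<\alpha^{1/(M\beta)}$ for some $i$, then no scheme is stable.

*Proof.* Part (b) follows from Lemmas 4(b) and 5. For (a), use (4) with $\ell=1/\beta$, together with

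$$
\omega(t)^\ell\le\rho_0^\ell+\alpha^\ell\sum_{i=1}^2\sum_{|j|<b}\mathbf 1\{Y_i(t+j)\le\tau\}.
$$

Expand the product over $k$. Each time $\beta(\lfloor y+k\ell\rfloor+j)$ is within $b\beta$ of $\beta y+k$. By Lemma 3, any $r$ samples with distinct $k$ have a joint density of at most $(\pi\mu)^{-r}$, where $\mu=\sigma(1-\sin2\pi b\beta)$. A product of $r$ indicators therefore has mean at most $(\tau/(\mu\min_is_i))^{Mr}$. The expectation in (4) is thus at most

$$
\left(\rho_0^\ell+(4b-2)\alpha^\ell\Big(\frac{\tau}{\mu\min_is_i}\Big)^M\right)^{\lfloor n/\ell\rfloor},
$$

and the base is less than one. ∎

The two bounds differ by a factor that depends on the protocol and on the correlation between the links. The next lemma closes this gap.

**Lemma 6.** For every $\epsilon>0$ there is $\beta_0>0$ such that $\mathsf E[\Xi(n)]$ decays exponentially whenever $M\beta<\beta_0$ and $s_i\ge e^\epsilon s_i^*$ for $i=1,2$.

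*Proof.* See Appendix B. ∎

Lemmas 1, 4, 5 and 6 yield the main result.

**Theorem 2.** Suppose that Assumptions 1–4 hold, and fix all data except $\beta$, $M$, $s_1$ and $s_2$. For every $\epsilon>0$ there is $\beta_0>0$ such that the following hold whenever $M\beta<\beta_0$.

(a) If $s_i\ge e^\epsilon s_i^*$ for both links, the dual-buffer algorithm is stable.

(b) If $\alpha$ is attained and $s_i\le e^{-\epsilon}s_i^*$ for some link, no scheme is stable.

*Proof.* Part (a) follows from Lemmas 1 and 6. For (b), put $s'=e^{-\epsilon/2}s_i^*$. By Lemma 4(c), as $M\beta\to0$,

$$
\Phi[s'S_i]+J_i=\frac{\log\alpha}{M\beta}-\frac\epsilon2+o(1).
$$

Hence Lemma 5 applies. ∎

**Remark 1.** The buffer lengths, the processor chain, $\rho$, the rate table $B$, the residual loss probabilities and the cross-spectrum affect only $\beta_0$. In particular, a loop that sends one command at a time and satisfies Assumption 4 needs only $o(1)$ dB more than the best possible scheme, if $\alpha$ is attained. Buffers may still be needed to satisfy Assumption 4, and they may improve performance inside the stability region. The theorem gives no rate of convergence.

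**Remark 2.** For Clarke's spectrum, $\int\log S_i=1-\log\pi$. If the line of sight arrives at an angle $\theta_i\in(0,\pi)$ to the direction of motion, then $\nu_i=\frac12\cos\theta_i$, and

$$
s_i^*=\frac{\pi\mathsf c}{e}\,\alpha^{1/(M\beta)}\exp\Big(-\frac\pi2K_i\sin\theta_i\Big).
$$

**Remark 3.** The threshold also holds for mean-square stabilization of every controllable linear plant, with $\alpha=\lambda_{\max}(\mathbf A)^2>1$, even if Assumption 1 fails for this $\alpha$. For this statement, suppose that every slot that is not dead is lossless and supports the computation and delivery of $l_s$ commands.

Send a deadbeat sequence in the first such slot. Then $\mathbf x(n)\ne\mathbf 0$ requires the first $n-l_s$ slots to be dead, so $\mathsf E|\mathbf x(n)|^2$ is at most a polynomial in $n$ times $\mathsf E[\Xi(n-l_s)]$. Lemma 6 concerns only the fading and holds for any $0<\rho_0<1\le\alpha_0<\alpha$. Lemma 5 applies with $V=|\mathbf x|^2$.

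### C. Comparison with Markov Models and a Numerical Example

Let $Z(t)$ be a finite-valued function of the gains in slot $t$ that determines $p(Y_1(t))$, $B(Y_2(t))$ and whether $\min_iY_i(t)>\tau$. Its *order-$m$ fit* is the stationary Markov chain of order $m$ that has the same law over $m+1$ consecutive slots.

**Proposition 1.** Suppose that Assumptions 1–4 hold and $\beta\le1/2$. Over any order-$m$ fit, the dual-buffer algorithm is stable when

$$
\min_is_i>\frac\tau\sigma\left(\frac{2b\alpha^b}{1-\rho_0^b}\right)^{1/M}\Big(\frac e\beta\Big)^{2m}.
$$

*Proof.* Given the phases and the gains in the previous $m$ slots, each gain has conditional variance at least $\sigma\min_P\int|P(\chi(\beta\nu))|^2d\nu$. The minimum is over monic polynomials of degree $m$.

For a root $z$, let $\chi(\beta\nu_0)$ be the nearest point of the arc $\{\chi(\beta\nu):|\nu|\le1/2\}$. Then

$$
|\chi(\beta\nu)-z|\ge\tfrac12|\chi(\beta\nu)-\chi(\beta\nu_0)|\ge2\beta|\nu-\nu_0|.
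$$

Since $\int\log|\nu-\nu_0|\,d\nu\ge-\log(2e)$, Jensen's inequality bounds the variance below by $\sigma_m=\sigma(\beta/e)^{2m}$.

Every transition of the fit therefore enters $\{\min_iY_i\le\tau\}$ with probability at most $p_0=2(\tau/(\sigma_m\min_is_i))^M$. Over $b$ slots, the conditional mean of $\prod a(t)$ is at most $\rho_0^b+bp_0\alpha^b<1$. ∎

A fit of fixed order thus predicts stability at a margin polynomial in $1/\beta$, while the true margin is exponential in $1/\beta$ for fixed $M$.

As an example, take $x(t+1)=\sqrt{1.2}\,x(t)+u(t)$, $V=x^2$, $\rho=0.8$ and $T_s=1$ ms. Let the links be independent Clarke–Rayleigh channels that are lossless above the sensitivity level, with $M=1$ and $\tau=1$. Let $N(t)\ge1$, so that $b=1$, $\rho_0=0.8$ and $\sigma=2/\pi$.

The one-step prediction variance is $\sigma_1=1-\mathrm J_0^2(\pi\beta)$, where $\mathrm J_0$ is the Bessel function. With $s_1=s_2=s$, a first-order fit is stable when $\rho+2(\alpha-\rho)/(s\sigma_1)<1$. Evaluating this condition and Theorem 1 gives the following margins.

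| $f_D$ | First-order fit is stable above | No scheme is stable below | Dual-buffer algorithm is stable above |
|---|---|---|---|
| 10 Hz | 33.1 dB | 32.5 dB | 45.2 dB |
| 5 Hz | 39.1 dB | 72.1 dB | 84.5 dB |
| 2.5 Hz | 45.2 dB | 151.3 dB | 163.5 dB |

At 5 Hz, the fit certifies margins that are 33 dB too small for any scheme. With $M=4$ branches, Theorem 1 places the required margin at 5 Hz between 12.7 dB and 22.8 dB.

## IV. Stability with Process Noise

Now let $\mathbf x(t+1)=f(\mathbf x(t),\mathbf u(t),\mathbf w(t))$. The controller predicts with $\mathbf w=\mathbf 0$, and Assumption 1 refers to this nominal model.

**Assumption 5.** The function $V$ is Lipschitz, and there is $L_f$ such that

$$
|f(\mathbf x,\mathbf u,\mathbf w)-f(\mathbf z,\mathbf u,\mathbf 0)|\le L_f(|\mathbf x-\mathbf z|+|\mathbf w|)
$$

for all arguments. The noise is independent of the links and the processor, and $\sup_t\mathsf E|\mathbf w(t)|<\infty$.

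**Theorem 3.** Suppose that Assumptions 1–5 hold and that the initial state is as in Definition 1. Under the conditions of Theorem 1(a) or Theorem 2(a), the dual-buffer algorithm gives $\sup_t\mathsf E[V(\mathbf x(t))]<\infty$.

*Proof.* An applied command equals $\kappa(\hat{\mathbf x})$, where $\hat{\mathbf x}$ is predicted from a measurement less than $\bar N$ slots old, using the inputs that were actually applied. The Lipschitz bounds therefore give a constant $C$ such that

$$
V(\mathbf x(t+1))\le a(t)V(\mathbf x(t))+C\sum_{j=0}^{\bar N}|\mathbf w(t-j)|,
$$

with $\mathbf w(t)=\mathbf 0$ for $t<0$. The process $a$ is independent of the noise and of the initial state. Iterate this inequality and apply (3). The resulting series converges because $\mathsf E[\Xi(n)]$ decays exponentially. ∎

## V. Conclusions

We have obtained the asymptotically exact fade margin for anytime control over two correlated, slowly fading, band-limited links, for plants that attain their open-loop growth bound. Under the stated assumptions, the dual-buffer algorithm achieves this margin and no scheme improves on it. The margin is set by the open-loop growth rate, the Doppler spectrum, the line of sight and the number of diversity branches.

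The exact value of $\mathsf c$ and the rate of convergence in Theorem 2 remain open. So does the sharp threshold for receivers that combine packets received below the sensitivity level.

## Appendix

### A. Proof of Lemma 4

*Part (a).* The right inequality is immediate, and it also holds for $\delta=1$. For the left inequality, let

$$
W(v)=\operatorname{sinc}(v/\delta)\operatorname{sinc}((1/\delta-1)v).
$$

Its Fourier transform equals $\delta$ for $|\nu|\le1/2$ and vanishes for $|\nu|\ge1/\delta-1/2$. Poisson summation gives

$$
z(v)=\sum_kz(k\delta)W(v-k\delta).
$$

Over the points $v-k\delta$, the squares of the two factors of $W$ sum to $1$ and $1/(1-\delta)$, respectively. Hence $\sum_k|W(v-k\delta)|\le(1-\delta)^{-1/2}$. Also, $W(v)=O(v^{-2})$.

Let $r_k$ be the distance from $k\delta$ to $[0,T]$. Suppose that $|z(k\delta)|\le1$ when $r_k\le L$, and that $|z(k\delta)|\le\sqrt{r_k}$ when $r_k>L$. Then, almost surely,

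$$
\sup_{[0,T]}|z|\le(1-\delta)^{-1/2}+O(L^{-1/2})\le\lambda^{-1/2}
$$

for a large $L$ independent of $T$. By the correlation inequality, the constraints with $r_k>L$ multiply the probability by at least $\prod_{r_k>L}(1-e^{-r_k/\int S})$. This product is bounded away from zero uniformly in $T$. Letting $T\to\infty$ proves (a).

*A comparison inequality.* We claim that, for $\gamma>0$,

$$
0\le\int\log(1+S/\gamma)+\Phi_\delta\Big[\frac{\gamma S}{\gamma+S}\Big]-\Phi_\delta[S]\le\frac1\gamma. \tag{6}
$$

The matrix $\mathbf T_n=\mathbf T_n(F)$ is Toeplitz. Its symbol on $[-1/2,1/2]$ is $F(x)=S(x/\delta)/\delta$ for $|x|\le\delta/2$, and zero elsewhere. Szegő's theorem [21] states that

$$
\frac1n\log\det(\mathbf I+\theta\mathbf T_n)\to\int\log(1+\theta F).
$$

Both sides are concave and differentiable in $\theta>0$, so the derivatives also converge. Thus $\mathbf M_n=\mathbf T_n(\mathbf I+\theta\mathbf T_n)^{-1}$ and $\mathbf T_n'=\mathbf T_n(F/(1+\theta F))$ have traces that differ by $o(n)$.

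For $G=1+\theta F$, the block matrix with diagonal blocks $\mathbf T_n(G),\mathbf T_n(1/G)$ and off-diagonal blocks $\mathbf I$ is positive semidefinite. Hence $\mathbf T_n(G)^{-1}\preceq\mathbf T_n(1/G)$, which means $\mathbf M_n\succeq\mathbf T_n'$.

It follows that $\|\mathbf M_n-\mathbf T_n'\|_*=o(n)$. By Lemma 2(ii), $\phi(\mathbf M_n)-\phi(\mathbf T_n')=o(n)$. Lemma 2(i) with $\theta=\delta/\gamma$, divided by $n\delta$, now gives (6).

Apply (a) and the left half of (6) to $S/\lambda$, and let $\delta\to0$ and $\lambda\to1$. Since $\gamma S/(\gamma+S)\le\gamma$, this yields

$$
\Phi[S]\le\int\log(1+S/\gamma)+\Phi[\gamma]. \tag{7}
$$

*The bounds on $\mathsf c$, and part (b).* The integer samples of a flat process are independent. Hence

$$
\Phi[\gamma]\ge\Phi_1[\gamma]=-\log(1-e^{-1/\gamma})\ge\log\gamma,
$$

and $\mathsf c\le1$. By (a) and (5) with $n=1$,

$$
e^{-\Phi[0.395]}\ge e^{-\Phi_{1/2}[0.8]}\ge(1-e^{-1.25})^2>0.509 .
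$$

So $\mathsf c>0.395\times0.509>1/5$. Inequality (7) and Jensen's inequality give

$$
\Phi[sS_i]\le\log\frac{1+s/0.395}{0.509}\le\log(5s+2).
$$

*Part (c).* Put $\Delta(s)=\Phi[sS_i]-\log s-\int\log S_i$. Since $S_i\ge\sigma$, (7) gives $\limsup\Delta(s)\le\Phi[\gamma]-\log\gamma$ for every $\gamma$. Therefore $\limsup\Delta(s)\le-\log\mathsf c$.

For the reverse bound, let $\gamma'=\gamma s\sigma/(\gamma+s\sigma)$. By (a) and the definition of $\mathsf c$,

$$
\Phi_\delta[\gamma']\ge\Phi[\lambda\gamma']\ge\log(\lambda\gamma'/\mathsf c).
$$

The right half of (6), applied to $sS_i$, then gives

$$
\Delta(s)\ge\log\lambda-\log\mathsf c-\frac\gamma{s\sigma}-\frac1\gamma .
$$

Let $\delta\to0$ and $\lambda\to1$, and take $\gamma=\sqrt{s\sigma}$. ∎

### B. Proof of Lemma 6

We expand the cost over fade patterns. Steps 1 and 2 show that each interruption of a deep fade, and each change of link, carries a penalty proportional to the logarithm of the margin. Steps 3 and 4 give a sharp estimate for patterns with few such defects. Step 5 sums over all patterns, in the manner of Peierls' contour argument [22].

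The cost $\omega$ does not increase with the margins. So we may take $s_i=d_is$, where

$$
s=\alpha^{1/(M\beta)},\qquad d_i=\mathsf c\,e^{\epsilon-H_i}.
$$

A small $M\beta$ makes $s$ large and $\beta$ small. Fix $0<\delta_0\le1/4$ with $\log(1-2\delta_0)>-\epsilon/10$, and put

$$
\xi=\epsilon\delta_0/20,\qquad\ell=\lfloor\delta_0/\beta\rfloor,\qquad\delta=\ell\beta .
$$

We may assume that $\delta\in[\delta_0/2,\delta_0]$ and $b\beta\le1/24$. By (4) and stationarity, it suffices to prove

$$
\mathsf E\Big[\prod_{k=0}^{n-1}\omega(k\ell)^\ell\Big]\le e^{-\xi n}. \tag{8}
$$

Below, $C$ and $c$ denote positive constants that do not depend on $\beta$, $M$, $n$, the pattern or the phases.

A *pattern* gives each site $k\in\{0,\dots,n-1\}$ one of $4b+1$ labels:

- A dead label $i\in\{1,2\}$ requires $Y_i(k\ell)\le1$ and has weight $\alpha^\ell$.
- A weak label $(i,j)$, with $|j|<b$, requires $Y_i(k\ell+j)\le\tau$ and has weight $\alpha_0^\ell$.
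- The clear label requires nothing and has weight $\rho_0^\ell$.

Every fading path satisfies some pattern whose weights are the numbers $\omega(k\ell)^\ell$.

For a given pattern, let $\mathcal D_i$ be the set of sites with dead label $i$, let $\mathcal D=\mathcal D_1\cup\mathcal D_2$, and let $\mathcal A$ be the set of dead or weak sites. Let $R_i$ be the number of maximal runs of consecutive sites in $\mathcal D_i$. Put

$$
U=n-|\mathcal D|,\qquad R=R_1+R_2,\qquad Q=U+R .
$$

Let $P$ be the probability that one branch meets all the requirements. Given the phases, this event has the form $\|\mathbf X+\mathbf m\|_\infty\le1$. The vector $\mathbf X$ is indexed by $\mathcal A$, with entries $\sqrt{sd_i}\,h_i(k\delta)$ at dead sites and $\sqrt{sd_i/\tau}\,h_i(k\delta+j\beta)$ at weak sites. The vector $\mathbf m$ holds the corresponding line-of-sight terms. Write $s\boldsymbol\Sigma$ for the covariance of $\mathbf X$. All our bounds on $P$ are uniform in the phases.

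The pattern has probability $P^M$. Write its total weight times its probability as $e^{MF}$. Since $(\ell/M)\log\alpha=\delta\log s$,

$$
F\le\delta(|\mathcal A|-\zeta U)\log s+\log P,\qquad
\zeta=\frac{\min\{\log(\alpha/\alpha_0),\log(1/\rho_0)\}}{\log\alpha}>0. \tag{9}
$$

**Step 1: the penalty for sites that are not dead.** Choose $y$ uniformly in $[0,1)$. Keep those $k\in\mathcal A$ for which $[k\delta-\delta/2,k\delta+\delta/2)$ meets $y+\mathbb Z$. The expected number kept is $\delta|\mathcal A|$, so some $y$ keeps $r\ge\delta|\mathcal A|$ sites.

Their sampling times lie within $\delta/2+b\beta\le1/6$ of distinct points of $y+\mathbb Z$. Since $1-\sin(\pi/3)>1/8$, Lemma 3 shows that the corresponding principal submatrix of $\boldsymbol\Sigma$ is at least $\mu\mathbf I$, where

$$
\mu=\sigma\min_id_i/(8\tau).
$$

Bounding the density of these coordinates gives $P\le(\mu s)^{-r}$. Once $\mu s\ge1$, (9) yields

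$$
F\le Cn-\zeta\delta U\log s. \tag{10}
$$

By eigenvalue interlacing, $r$ eigenvalues of $\boldsymbol\Sigma$ are at least $\mu$. We use this in Step 3.

**Step 2: the penalty for the ends of runs.** We compare two traces, as in Landau's work on sampling [23]. The matrix $\Pi_{kk'}=\delta\operatorname{sinc}(\delta(k-k'))$ is an orthogonal projection on square-summable sequences indexed by $\mathbb Z$. Let $\boldsymbol\Pi_i$ be its restriction to $\mathcal D_i$. The eigenvalues $\lambda$ of $\boldsymbol\Pi_i$ lie in $[0,1]$ and satisfy

$$
\sum\lambda=\delta|\mathcal D_i|,\qquad
\sum\lambda(1-\lambda)=\sum_{k\in\mathcal D_i}\ \sum_{k'\in\mathbb Z\setminus\mathcal D_i}\Pi_{kk'}^2\ge2R_i\delta^2\operatorname{sinc}^2\delta\ge\delta^2R_i .
$$

Drop the weak sites, and use Anderson's inequality together with $\mathbf S\succeq\sigma\mathbf I$. Then Lemma 2(i) with $\theta=1$ gives

$$
-\log P\ge\sum_i\phi(\mu s\boldsymbol\Pi_i)\ge\sum_i\log\det(\mathbf I+\mu s\boldsymbol\Pi_i)-n .
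$$

Because $\lambda(2-\lambda)\in[0,1]$, we have

$$
\log(1+\mu s\lambda)\ge\lambda(2-\lambda)\log(\mu s\lambda)\ge\lambda(2-\lambda)\log(\mu s)-1 .
$$

Hence $-\log P\ge(\delta|\mathcal D|+\delta^2R)\log(\mu s)-2n$, and (9) gives

$$
F\le Cn+\delta(U-\delta R)\log s .
$$

Add $\zeta$ times this inequality to twice (10). The result is

$$
F\le Cn-c\,Q\log s. \tag{11}
$$

**Step 3: the sharp estimate for the scattered field.** By Lemma 4(a) and (c), we can fix $s_0\ge1$ such that $2/\sqrt{\mu s_0}\le\xi$ and

$$
\Phi_\delta[s_0d_iS_i]\ge\Phi[(1-2\delta_0)s_0d_iS_i]\ge\log s_0-J_i+0.8\epsilon,\qquad i=1,2. \tag{12}
$$

Cut each run of $\mathcal D_1$ and $\mathcal D_2$ into blocks of $m$ sites, discarding fewer than $m$ sites per run. Let $\boldsymbol\Sigma'$ be the restriction of $\boldsymbol\Sigma$ to the union of these blocks, and let $\boldsymbol\Sigma''$ be its block-diagonal part.

Given $\xi'>0$, write $\mathbf S=\mathbf S_a+\mathbf S_b$, where $\mathbf S_a$ is Hermitian, smooth and compactly supported in the band, and $\int\|\mathbf S_b\|_*\le\xi'$. Both matrices depend linearly on $\mathbf S$, so we can treat the two terms separately.

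- The positive and negative parts of $\mathbf S_b$ generate covariance matrices of trace at most $C\xi'n$. The same holds for their block-diagonal parts.
- The entries generated by $\mathbf S_a$ are $O(|k-k'|^{-3})$. Those outside the diagonal blocks therefore have absolute sum at most $C_{\xi'}$ per block.

It follows that $\|\boldsymbol\Sigma'-\boldsymbol\Sigma''\|_*\le(C\xi'+C_{\xi'}/m)n$. Apply Lemma 2(ii) with $\eta=\xi/4$, taking first $\xi'$ small and then $m$ large. By the infimum in (5),

$$
\phi(s_0\boldsymbol\Sigma)\ge\phi(s_0\boldsymbol\Sigma')\ge\phi(s_0\boldsymbol\Sigma'')-\xi n\ge\sum_i\delta|\mathcal D_i|\,\Phi_\delta[s_0d_iS_i]-\xi n-CR .
$$

Now use Lemma 2(iii), with the $r\ge\delta|\mathcal A|$ eigenvalues from Step 1, to pass from $s_0$ to $s$. Insert (12), and note that $0.8\epsilon\delta\ge8\xi$ and $|\mathcal A|-|\mathcal D|\le U$. For $s\ge s_0$, this gives

$$
\phi(s\boldsymbol\Sigma)\ge\delta|\mathcal A|\log s-\sum_i\delta|\mathcal D_i|J_i+6\xi n-CQ. \tag{13}
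$$

**Step 4: the line of sight.** Define the filtered processes

$$
\tilde h_i(v)=\frac{h_i(v+\delta)+h_i(v-\delta)-2\cos(\pi\delta)\,h_i(v)}{2\cos(2\pi\nu_i\delta)-2\cos(\pi\delta)} .
$$

The filter has gain one at $\nu_i$ and gain zero at $\pm1/2$. By Assumption 2, the spectral density $\tilde{\mathbf S}$ of $(\tilde h_1,\tilde h_2)$ is continuous and vanishes at the band edges. Its $i$th diagonal entry equals $S_i(\nu_i)$ at $\nu_i$.

Let $\mathcal D_i^\circ$ consist of the sites of $\mathcal D_i$ whose two neighbors also lie in $\mathcal D_i$. Define a vector $\mathbf a$, supported on $\mathcal D$, by matching coefficients in

$$
\mathbf a^*\mathbf X=\sum_i\frac{\delta\sqrt{K_i}}{S_i(\nu_i)}\sum_{k\in\mathcal D_i^\circ}\chi(-\nu_ik\delta-\vartheta_i)\,\tilde h_i(k\delta).
$$

Then $\|\mathbf a\|_1\le Cn/\sqrt s$, and $\mathbf a^*\mathbf m=G$, where $G=\sum_i\delta|\mathcal D_i^\circ|J_i$.

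To bound the variance of $\mathbf a^*\mathbf X$, approximate $\tilde{\mathbf S}$ uniformly within $\xi'$ by a smooth Hermitian function $\tilde{\mathbf S}_a$ supported in the band. Since $\tilde{\mathbf S}$ depends continuously on $\delta\in[\delta_0/2,\delta_0]$, finitely many approximants serve all $\delta$. By Parseval's identity, the approximation changes the variance by at most $C\xi'n$.

The inverse Fourier transform $\mathbf R_a$ of $\tilde{\mathbf S}_a$ decays rapidly. Write the approximate variance as a double sum over sites $k,k'$. For $k\in\mathcal D_i^\circ$, replace the sum over $k'$ by the sum over all integers on link $i$. The total error is at most $C_{\xi'}$ per run. Poisson summation evaluates the completed sum:

$$
\sum_{j\in\mathbb Z}[\mathbf R_a(j\delta)]_{ii}\,\chi(-\nu_ij\delta)=\frac{[\tilde{\mathbf S}_a(\nu_i)]_{ii}}\delta=\frac{S_i(\nu_i)+O(\xi')}\delta .
$$

For small $\xi'$, the variance is therefore at most $G+\xi n+CR$.

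Apply Lemma 2(iv), using $|\mathcal D_i^\circ|\ge|\mathcal D_i|-2R_i$. For large $s$,

$$
-\log P\ge\phi(s\boldsymbol\Sigma)+\sum_i\delta|\mathcal D_i|J_i-2\xi n-CR .
$$

Combining this with (13) and (9), we obtain

$$
F\le-4\xi n+CQ. \tag{14}
$$

**Step 5: summation over patterns.** Let $C$ be large enough for both (11) and (14). Average the two inequalities, giving weight $\eta=\min\{1/4,\xi/C\}$ to (11). Then

$$
F\le-2\xi n-\Gamma Q,\qquad\Gamma=\eta c\log s-C .
$$

For large $s$ we have $\Gamma>0$, so the same bound holds for $MF$.

Read a pattern from left to right. At each site, at most one label continues a dead run, and this label adds nothing to $Q$. Every other label adds exactly one. Hence

$$
\mathsf E\Big[\prod_{k=0}^{n-1}\omega(k\ell)^\ell\Big]\le\sum_{\text{patterns}}e^{MF}\le e^{-2\xi n}\big(1+(4b+1)e^{-\Gamma}\big)^n .
$$

Since $\Gamma\to\infty$ as $M\beta\to0$, this proves (8). ∎

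## References

[1] W. Liu, D. E. Quevedo, Y. Li, and B. Vucetic, "Anytime control under practical communication model," arXiv:2012.00962.

[2] D. E. Quevedo and V. Gupta, "Sequence-based anytime control," *IEEE Trans. Autom. Control*, vol. 58, no. 2, pp. 377–390, 2013.

[3] D. E. Quevedo, W.-J. Ma, and V. Gupta, "Anytime control using input sequences with Markovian processor availability," *IEEE Trans. Autom. Control*, vol. 60, no. 2, pp. 515–521, 2015.

[4] D. E. Quevedo, V. Gupta, W.-J. Ma, and S. Yüksel, "Stochastic stability of event-triggered anytime control," *IEEE Trans. Autom. Control*, vol. 59, no. 12, pp. 3373–3379, 2014.

[5] D. E. Quevedo and D. Nešić, "Robust stability of packetized predictive control of nonlinear systems with disturbances and Markovian packet losses," *Automatica*, vol. 48, no. 8, pp. 1803–1811, 2012.

[6] W. Liu, D. E. Quevedo, Y. Li, K. H. Johansson, and B. Vucetic, "Remote state estimation with smart sensors over Markov fading channels," arXiv:2005.07871.

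[7] W. Liu, D. E. Quevedo, B. Vucetic, and Y. Li, "Stability conditions for remote state estimation of multiple systems over semi-Markov fading channels," arXiv:2203.16826.

[8] R. H. Clarke, "A statistical theory of mobile-radio reception," *Bell Syst. Tech. J.*, vol. 47, no. 6, pp. 957–1000, 1968.

[9] P. Sadeghi, R. A. Kennedy, P. B. Rapajic, and R. Shams, "Finite-state Markov modeling of fading channels: A survey of principles and applications," *IEEE Signal Process. Mag.*, vol. 25, no. 5, pp. 57–80, 2008.

[10] C. C. Tan and N. C. Beaulieu, "On first-order Markov modeling for the Rayleigh fading channel," *IEEE Trans. Commun.*, vol. 48, no. 12, pp. 2032–2040, 2000.

[11] A. M. Sayeed and B. Aazhang, "Joint multipath-Doppler diversity in mobile wireless communications," *IEEE Trans. Commun.*, vol. 47, no. 1, pp. 123–132, 1999.

[12] D. Wu and R. Negi, "Effective capacity: A wireless link model for support of quality of service," *IEEE Trans. Wireless Commun.*, vol. 2, no. 4, pp. 630–643, 2003.

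[13] A. Lapidoth, "On the asymptotic capacity of stationary Gaussian fading channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 2, pp. 437–446, 2005.

[14] N. D. Feldheim, O. N. Feldheim, and S. Mukherjee, "Persistence and ball exponents for Gaussian stationary processes," arXiv:2112.04820.

[15] F. Aurzada and M. Lifshits, "Small deviations of sums of correlated stationary Gaussian sequences," arXiv:1606.01072.

[16] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, pp. 170–176, 1955.

[17] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, pp. 139–145, 2014.

[18] J. Kuelbs, W. V. Li, and W. Linde, "The Gaussian measure of shifted balls," *Probab. Theory Related Fields*, vol. 98, pp. 143–162, 1994.

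[19] R. M. Young, *An Introduction to Nonharmonic Fourier Series*. Academic Press, 1980.

[20] V. I. Bogachev, *Gaussian Measures*. American Mathematical Society, 1998.

[21] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. University of California Press, 1958.

[22] R. Peierls, "On Ising's model of ferromagnetism," *Proc. Cambridge Philos. Soc.*, vol. 32, pp. 477–481, 1936.

[23] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, pp. 37–52, 1967.
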